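# How Many Columns Does a Smooth Symmetric Factorization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study factorizations $\psi=\phi\circ\rho$ of functions invariant under a permutation group, where $\rho$ is a fixed matrix-valued map and $\phi$ ignores the order of the rows. A recent framework for symmetry discovery uses a map $\rho$ with two columns. We ask how many columns are needed if every smooth $\psi$ is to have a smooth $\phi$. For the cyclic and dihedral groups on $k$ inputs, the answer is $k/2+O(k/\log k)$. The constant $1/2$ is the same for all permutation groups of growing, subexponential order whose non-identity elements move almost all inputs. The upper bound is attained by a linear map. The lower bound holds for linear maps with any number of rows, and also for nonlinear maps with shared weights. For cyclic and dihedral groups we attain the constant with at most $4k$ rows. In contrast, three columns suffice for the cyclic group if $\phi$ need only be continuous.

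## 1 Introduction

Models that respect a symmetry are often built in two stages. The first turns the input into a matrix on which the symmetry merely reorders the rows. The second is a function of the unordered rows, for which standard architectures exist (Zaheer et al., 2017).

Karjol et al. (2024) use this design to handle several symmetries with one network. For the cyclic group $\mathbb Z_k$, their first stage is the $k\times2$ matrix $\rho(x)$ with rows $(x_i,x_{i+1})$. If the coordinates of $x$ are distinct, these rows determine $x$ up to a shift. On such inputs every invariant $\psi$ therefore equals $\phi\circ\rho$ with $\phi$ symmetric. They also state that $\phi$ inherits the smoothness of $\psi$.

However, their regularity argument controls $\phi$ only on the image of $\rho$, whereas a symmetric network is defined on all matrices. For $k\ge5$, some cubic invariant has no continuous symmetric $\phi$ at all (Appendix A). It is natural to repair this by adding columns. We determine how many are needed, and find that no bounded number will do.

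### 1.1 Contributions

- We give an exact formula, valid for every permutation group, for the least number of columns of a linear $\rho$. Nonlinear maps with shared weights save at most one column (Theorem 1).
- We show that this number is $(\frac12+o(1))n$ for a broad class of groups on $n$ inputs, including all regular and all dihedral groups (Theorem 2). The main step is a bound on the number of generators of the invariant ring in each degree.
- We attain the constant with few rows for cyclic and dihedral groups. For odd $k$, linear maps with $k$ and $2k$ rows, respectively, suffice. These are the row counts of Karjol et al. (Theorem 3).

### 1.2 Related Work

#### 1.2.1 Symmetric Networks

Wagstaff et al. (2019) and Syed et al. (2026) bound the latent dimension inside a continuous symmetric network. Chen et al. (2022) show that its outer function can lose regularity. Dym and Gortler (2022) and Balan and Tsoukanis (2023) construct low-dimensional maps that separate orbits, which is enough for continuous factorization. We place no limit on the size of $\phi$ and instead bound the width of its input.

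#### 1.2.2 The Noether Map

Noether (1916) showed that every invariant polynomial is a symmetric polynomial in the rows $g\cdot x$, $g\in G$; see also Neusel and Sezer (2009). With the theorem of Schwarz (1975), this shows that $n$ columns suffice. For the groups considered here, we know of no better earlier upper bound and of no earlier lower bound growing with $n$. Orbit Chern classes correspond to a single column. They generate the invariant ring when the map is allowed to vary (Smith, 1995; Chirvasitu, 2025).

#### 1.2.3 Counting Generators

Generators for $\mathbb Z_k$ correspond to minimal zero-sum sequences. Dixmier et al. (1987) estimate their total number, and Ponomarenko (2004) studies the lengths at most $4$ and above $2k/3$. Our problem is decided near length $\log_2k$. Bounding the number of generators from below by subtracting products is a standard device (see Kadish, 2011). To our knowledge, the matching upper bound in Lemma 2 is new.

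## 2 Proposed Method

### 2.1 Mathematical Preliminaries

Let $G\le S_n$ act on $X=[0,1]^n$ by permuting coordinates. A function on $X$ is *smooth* if it extends smoothly to $\mathbb R^n$. A function of a matrix is *symmetric* if it is invariant under row permutations. Logarithms are to base 2.

**Definition 2.1.** A *lift* is a smooth map $\rho:X\to\mathbb R^{m\times d}$ such that $\rho(g\cdot x)$ is a row permutation of $\rho(x)$ for all $g\in G$ and $x\in X$. Its *labels* are the distinct rows of $\rho(0)$.

Every linear lift has one label. So does every lift with shared weights, that is, with rows $\eta(g\cdot x)$, $g\in G$, for a smooth $\eta:X\to\mathbb R^d$. This covers group-convolutional networks with smooth activations and $d$ output channels, whatever their depth.

**Definition 2.2.** A lift is *universal* if every smooth $G$-invariant $\psi:X\to\mathbb R$ equals $\phi\circ\rho$ for some smooth symmetric $\phi:\mathbb R^{m\times d}\to\mathbb R$.

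**Definition 2.3.** Let $R=\mathbb R[x]^G$, and let $R_+$ be its ideal of polynomials without constant term. Put $Q=R_+/R_+^2$ and $\beta_j=\dim Q_j$, where the subscript denotes the part of degree $j$.

Thus $\beta_j$ counts the elements of degree $j$ in a minimal homogeneous generating set of $R$. Only finitely many $\beta_j$ are nonzero.

### 2.2 Problem statement

Let $w(G)$ be the least number of columns of a universal lift with one label. The number of rows is unrestricted. We wish to determine $w(G)$, and to attain it with few rows.

Some bound on the labels is necessary. Otherwise one could take the rows $(i,p_i(x))$ for a list $p_1,p_2,\dots$ of all generators of $R$. Our lower bounds allow several labels and quantify their effect.

### 2.3 Proposed framework

Complete proofs of all results are in Appendix B. We first record that continuity is cheap.

**Proposition 1.** *The group $\mathbb Z_k$ has a polynomial lift with shared weights, $k$ rows and three columns, through which every continuous invariant function factors with a continuous symmetric $\phi$.*

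For smooth functions, the problem reduces to counting generators.

**Theorem 1.** *Let $G\le S_n$.*

*a) A universal linear lift with $d$ columns exists if and only if $\binom{d+j-1}{j}\ge\beta_j$ for all $j\ge1$.*

*b) Suppose a lift $\rho$ has $d$ columns and $L$ labels, and $L\binom{d+j}{j}<\beta_j$. Then some homogeneous invariant of degree $j$ is not a limit in $C^j(X)$ of functions $\phi\circ\rho$ with $\phi$ symmetric and of class $C^j$.*

*Hence $d_0-1\le w(G)\le d_0$, where $d_0$ is the least $d$ satisfying (a).*

*Proof. (Sketch)* Modulo products, the Taylor expansion of $\phi\circ\rho$ involves only the power sums of the rows, and the binomial coefficients count these. Conversely, a generic stack of orbits of rows makes the power sums span $Q$.

Our main result evaluates this formula.

**Theorem 2 (Half of the inputs).** *Let $G\le S_n$ have order $N\ge2$, and suppose that no element other than the identity fixes more than $\theta n$ indices. Put*
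$$\varepsilon=\theta+\frac1{\log N}+\Big(\frac{\log N}{n}\Big)^{1/3}.$$
*There is an absolute constant $C$ for which the following hold.*

*a) $G$ has a universal linear lift with at most $(\frac12+C\varepsilon)n$ columns.*

*b) A lift with $L$ labels and fewer than $(\frac12L^{-2/\log N}-C\varepsilon)n$ columns is not universal. It fails, in the sense of Theorem 1(b), for a polynomial of degree at most $\log N$.*

*In particular, $w(G)=(\frac12+O(\varepsilon))n$.*

*Proof. (Sketch)* Invariants make up about a fraction $1/N$ of the polynomials of degree $j$, and products of two invariants make up at most about $2^j/N^2$. Just below degree $\log N$, generators therefore make up a fraction of order $2^{-j}$. We show that the fraction is never much larger than $2^{-j}$. The power sums of $d$ columns supply a fraction of about $(d/n)^j$, which gives $d\approx n/2$.

**Corollary 1.** *Both $w(\mathbb Z_k)$ and $w(D_{2k})$ equal $k/2+O(k/\log k)$. The same holds for every group of order $k$ in its regular action.*

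*Proof.* Here $\theta\le2/k$ and $k\le N\le2k$, so $\varepsilon=O(1/\log k)$. ∎

### 2.4 Lifts with few rows

The lift behind Theorem 2(a) has very many rows. For cyclic and dihedral groups this can be avoided.

**Theorem 3.** *Let $k\ge3$.*

*a) Each of $\mathbb Z_k$ and $D_{2k}$ has a universal affine lift with at most $4k$ rows, $\lfloor k/2\rfloor+2$ columns and at most four labels.*

*b) For odd $k$, the group $D_{2k}$ has a universal linear lift with $2k$ rows and $(k+1)/2$ columns.*

*c) For odd $k$, the group $\mathbb Z_k$ has a universal linear lift with $k$ rows and $(\frac12+o(1))k$ columns.*

*By Theorem 2(b), these column counts are asymptotically optimal.*

*Proof. (Sketch)* We merge the Fourier coefficients at frequencies $a$ and $-a$ into one real column. At most four generators then become indistinguishable, and generic phases separate them. For (c), a random set of coordinates handles the degrees up to about $\log k$. In higher degrees we perturb the merged columns and use the growth of subset sums.

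## 3 Discussion

**Finitely many derivatives.** Fix $r\ge2$ and let $G=\mathbb Z_k$. Then $\dim R_r\ge k^{r-1}/r!$, while $\dim R_i\le k^{i-1}$ for all $i\ge1$. Products span a subspace of $R_r$ of dimension at most $rk^{r-2}$, so $\beta_r\ge(1-o(1))k^{r-1}/r!$. By Theorem 1(b), a lift with one label needs $(1-o(1))k^{1-1/r}$ columns even to approximate all invariant polynomials with $r$ derivatives. Matching second derivatives already takes order $\sqrt k$ columns.

**Local groups.** Karjol et al. let the group act on a subset $\mathcal I$ of the coordinates and pass the others directly to $\phi$. Our bounds apply to that architecture with $k=|\mathcal I|$. For the upper bounds, add the other coordinates to the generators in Lemma 1 below. For the lower bounds, set them to zero.

**Other groups.** Theorem 2 also gives the constant $1/2$ for Frobenius groups, for $\mathrm{PGL}_2(q)$ on the projective line, and for the translations, rotations and reflections of a periodic square image. Some hypothesis is needed for the lower bound, since $w(S_n)=1$. We do not know whether the upper bound $(\frac12+o(1))n$ holds for every transitive group.

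## 4 Limitations and Conclusion

For cyclic, dihedral and many other symmetries, smooth factorization through a symmetric function takes asymptotically half as many columns as there are inputs. The results are theoretical, and the lower bounds concern derivatives. Proposition 1 shows that they have no analogue for uniform approximation. For even $k$, our constructions with $O(k)$ rows use up to four labels, and we leave open whether $k$ rows suffice for $\mathbb Z_k$.

# Appendix

Appendix A illustrates the failure of the two-column map. Appendix B contains the complete proofs.

## A Illustration

Let $k\ge5$, and take
$$x=(\tfrac12,0,1,0,\dots,0),\qquad y=(\tfrac12,0,0,1,0,\dots,0).$$
Under the map with rows $(x_i,x_{i+1})$, both give the rows $(0,\frac12)$, $(\frac12,0)$, $(0,1)$, $(1,0)$ and $k-4$ copies of $(0,0)$. The invariant $\psi(x)=\sum_ix_ix_{i+2}^2$ has $\psi(x)=\frac12$ and $\psi(y)\le\frac14$.

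Thus Theorem 1 of Karjol et al. (2024) requires distinct coordinates in the cyclic case, as they note for the dihedral case. Removing ties from the domain does not give a continuous $\phi$ on $[0,1]^{k\times2}$, because the identity $\psi=\phi\circ\rho$ would extend to $x$ and $y$ by continuity.

## B Complete Proofs and Additional Theoretical Results

We use four standard facts.

- **(F1)** The symmetric polynomials of a real matrix with rows $Y_i$ are generated by the power sums $\sum_iY_i^\alpha$ (see Briand, 2004).
- **(F2)** If $p_1,\dots,p_t$ generate $R$, every smooth invariant function on $\mathbb R^n$ is a smooth function of $p_1,\dots,p_t$ (Schwarz, 1975).
- **(F3)** Let $J$ be a homogeneous ideal of a polynomial ring $P$. If $\dim(P/J)_s\le\binom{d+s-1}{s}$ for some $s\ge1$, then $\dim(P/J)_j\le\binom{d+j-1}{j}$ for all $j\ge s$. This follows from Macaulay's theorem (Bruns and Herzog, 1998, Theorem 4.2.10).
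- **(F4)** A 2-Lipschitz complex function of a uniform unit vector in $\mathbb C^n$ deviates from its mean by more than $t$ with probability at most $4e^{-ct^2n}$, where $c>0$ is absolute (Lévy's inequality; see Ledoux, 2001).

**Lemma 1.** *Let $\rho$ be an affine lift. If $Q$ is spanned by classes of homogeneous polynomials of the form $p\circ\rho$, with $p$ a symmetric polynomial, then $\rho$ is universal.*

*Proof.* By induction on the degree, finitely many such polynomials $p_i\circ\rho$ generate $R$. Extend $\psi$ smoothly to $\mathbb R^n$ and average over $G$. By (F2), $\psi=h(p_1\circ\rho,\dots,p_t\circ\rho)$ with $h$ smooth. Take $\phi=h(p_1,\dots,p_t)$. ∎

### B.1 Proof of Proposition 1

We use a dimension count in the manner of Dym and Gortler (2022). Let $\mathcal P$ be the space of polynomial maps $\eta:\mathbb R^k\to\mathbb R^3$ of degree at most $2k$. Such maps take arbitrary values on any $2k$ distinct points. Let $\rho$ have the rows $\eta(g\cdot x)$, $g\in\mathbb Z_k$.

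The pairs $(x,y)$ lying in different orbits, of sizes $p\ge q$, form a semialgebraic set of dimension at most $p+q$. Suppose $\rho(x)$ and $\rho(y)$ have the same rows. Then each of the $p$ points in the orbit of $x$ has the same image under $\eta$ as some point in the orbit of $y$. For each of the finitely many possible assignments, this imposes $3p$ independent linear conditions on $\eta$.

Since $3p>p+q$, the maps $\eta$ admitting such a pair form a set of dimension less than $\dim\mathcal P$. Any other $\eta$ induces a continuous injection of the compact space $X/\mathbb Z_k$ into $\mathbb R^{k\times3}/S_k$. The Tietze extension theorem gives $\phi$. ∎

### B.2 Proof of Theorem 1

**Step 1: Necessity.** Let $v_1,\dots,v_L$ be the labels, and let $I_l$ index the rows of $\rho(0)$ equal to $v_l$. The Taylor polynomial of order $j$ of $\phi$ at $\rho(0)$ is invariant under permutations within each $I_l$. By (F1), it is a polynomial in
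$$p_{l,\alpha}(Y)=\sum_{i\in I_l}(Y_i-v_l)^\alpha,\qquad 1\le l\le L,\quad 1\le|\alpha|\le j.$$

For $x$ near $0$, the rows indexed by $I_l$ are exactly those close to $v_l$. Hence $p_{l,\alpha}\circ\rho$ is $G$-invariant near $0$, and its Taylor polynomials at $0$ lie in $R_+$.

Modulo $R_+^2$, the degree $j$ Taylor term of $\phi\circ\rho$ is therefore a linear combination of the degree $j$ terms of the functions $p_{l,\alpha}\circ\rho$. These span a subspace of $Q_j$ that is independent of $\phi$ and has dimension less than $L\binom{d+j}{j}$. An invariant whose class lies outside this subspace is not a $C^j$ limit of such functions. This proves (b).

If $\rho$ is linear, then $L=1$ and $p_{1,\alpha}\circ\rho$ is homogeneous of degree $|\alpha|$. Only the $\binom{d+j-1}{j}$ indices with $|\alpha|=j$ contribute, which gives necessity in (a).

**Step 2: Sufficiency.** Let $t=\max_j\beta_j$. For $M_1,\dots,M_t\in\mathbb R^{d\times n}$, take the lift with rows $M_l(g\cdot x)$, where $l\le t$ and $g\in G$. For a form $h$ of degree $j$ in $d$ variables, put
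$$\Phi_j(h)=\sum_{l,g}h\big(M_l(g\cdot x)\big)\in Q_j.$$
By Lemma 1, it suffices to make every $\Phi_j$ surjective. For each $j$ this is a Zariski open condition on the $M_l$, so we may treat each $j$ separately.

Powers of linear forms span the forms of degree $j$. Hence there are linear forms $\ell_1,\dots,\ell_{\beta_j}$ whose orbit sums $\sum_g\ell_l(g\cdot x)^j$ give a basis of $Q_j$. Since $\beta_j\le\binom{d+j-1}{j}$, there are points $u_1,\dots,u_{\beta_j}\in\mathbb R^d$ at which forms of degree $j$ take arbitrary values. Put $M_lx=\ell_l(x)u_l$ for $l\le\beta_j$, and $M_l=0$ otherwise. Then
$$\Phi_j(h)=\sum_lh(u_l)\sum_g\ell_l(g\cdot x)^j,$$
so $\Phi_j$ is surjective.

Finally, by (b), a universal lift with one label has $\binom{d+j}{j}\ge\beta_j$ for all $j$. This says that $d+1\ge d_0$. ∎

### B.3 Additional Theoretical Results

We keep the hypotheses of Theorem 2 and assume that $\varepsilon$ is below a small absolute constant. We use complex coefficients, which does not change dimensions, and write $gx$ for $g\cdot x$.

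Let $P=\mathbb C[x_1,\dots,x_n]$ and $\nu_j=\dim P_j=\binom{n+j-1}{j}$. Let $J$ be the ideal of $P$ generated by the products $x_ip$ with $p\in R_+$. Averaging over $G$ shows that $J\cap R=R_+^2$. In particular, $\beta_j\le\dim(P/J)_j$. Put
$$\gamma=\Big(\frac{\log N}n\Big)^{1/3},\qquad s=\lceil\gamma^2n\rceil,\qquad \tau=\theta+C_0\gamma,$$
where $C_0$ is an absolute constant chosen below. Note that $\log N\le\gamma s$. We may assume $\tau\le1/64$ and $\log N\ge12$.

**Lemma 2.** *Write $\mu_j=\dim R_j/\nu_j$ and $\kappa_j=\beta_j/\nu_j$. Then:*

*i) $1/N\le\mu_j\le2/N+\tau^j$ for all $j\ge0$.*

*ii) $\kappa_j\le14\big(\frac{1+3\tau}2\big)^j$ for $\log(4N)\le j\le s$.*

*iii) $\dim(P/J)_s\le10N^2\big(\frac{1+\tau}2\big)^s\nu_s$.*

*Proof.* **Step 1: Dimensions as averages.** Give $P_j$ the Bombieri inner product, in which the monomials are orthogonal and $\|x^\alpha\|^2=\alpha!/j!$. For $x\in\mathbb C^n$, let $\ell_x(\xi)=\sum_i\bar x_i\xi_i$ and $E_x=\ell_x^j$. Then
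$$f(x)=\langle f,E_x\rangle,\qquad \langle E_y,E_x\rangle=\langle x,y\rangle^j.$$

For a subspace $V\subseteq P_j$, let $K_V(x)$ be the squared norm of the projection of $E_x$ onto $V$. Equivalently, $K_V(x)$ is the maximum of $|f(x)|^2$ over $f\in V$ with $\|f\|\le1$. On the unit sphere, $K_V\le1$. Since $P_j$ is irreducible under the unitary group, Schur's lemma shows that the mean of $K_V$ over the sphere is $\dim V/\nu_j$.

Call a unit vector $x$ *good* if $|\langle gx,x\rangle|\le\tau$ for all $g\ne1$. The function $\langle gx,x\rangle$ is 2-Lipschitz, and its mean is the fraction of indices fixed by $g$. By (F4), $x$ fails to be good with probability at most $4Ne^{-cC_0^2\gamma^2n}$. For large $C_0$ this is at most $2^{-s}$, and $2^{-s}\le1/N$. Hence
$$\frac{\dim V}{\nu_j}\le\sup_{x\text{ good}}K_V(x)+2^{-s}.\tag{1}$$

For good $x$ we have $K_{R_j}(x)=\|\frac1N\sum_gE_{gx}\|^2\le1/N+\tau^j$. This gives the upper bound in (i). The lower bound holds because each orbit of monomials has at most $N$ elements.

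**Step 2: An additivity identity.** For $j\ge1$ and all $x,y$,
$$\sum_g\big(E_{y+gx}-E_y-E_{gx}\big)=\sum_{0<i<j}\binom ji\,\ell_y^{\,j-i}\sum_g\ell_{gx}^{\,i}\ \in J.$$
So every $f\in J_j^\perp$ satisfies
$$\sum_gf(y+gx)=Nf(y)+\sum_gf(gx).\tag{2}$$
For invariant $f$, this is the analogue of the additivity of cumulants.

**Step 3: Proof of (ii).** Let $V=J_j^\perp\cap R_j$. Since $J_j$ is $G$-stable, $\dim V=\beta_j$. For $f\in V$, put $y=hx$ in (2) and sum over $h\in G$ to get $\sum_{g,h}f(gx+hx)=2N^2f(x)$. The terms with $g=h$ contribute $N2^jf(x)$. Therefore
$$N(2^j-2N)f(x)=-\Big\langle f,\sum_{g\ne h}E_{gx+hx}\Big\rangle.$$

Let $x$ be good, $g\ne h$ and $g'\ne h'$. Then $|\langle gx+hx,g'x+h'x\rangle|$ is at most $2+2\tau$, $1+3\tau$ or $4\tau$, according as $\{g,h\}$ and $\{g',h'\}$ share two, one or no elements. These cases occur at most $2N^2$, $4N^3$ and $N^4$ times. By the Cauchy–Schwarz inequality,
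$$(2^j-2N)^2K_V(x)\le2(2+2\tau)^j+4N(1+3\tau)^j+N^2(4\tau)^j.$$

If $4N\le2^j$, the left side is at least $4^{j-1}K_V(x)$. Since $16\tau\le2$, the right side is at most $(2+1+\frac1{16})(2+6\tau)^j$. Thus $K_V(x)\le13\big(\frac{1+3\tau}2\big)^j$, and (1) gives (ii).

**Step 4: Proof of (iii).** Let $V=J_s^\perp$, and take $f\in V$ with $\|f\|\le1$. Putting $y=x$ in (2) gives
$$2^sf(x)=Nf(x)+\sum_gf(gx)-\sum_{g\ne1}f(x+gx).$$
For good $x$, the right side has modulus at most $2N+N(2+2\tau)^{s/2}$. Hence $K_V(x)\le9N^2\big(\frac{1+\tau}2\big)^s$, and (1) gives (iii). ∎

### B.4 Proof of Theorem 2

Since $\beta_j\le\nu_j$, Theorem 1(a) shows that $n$ columns always suffice. After enlarging $C$, we may therefore assume that $\varepsilon$ is small, as in Section B.3.

**Part (a).** Let $\lambda=\log(4N)$. For $1\le j<\lambda$, Lemma 2(i) gives
$$\kappa_j^{1/j}\le(2/N)^{1/j}+\tau\le(2/N)^{1/\lambda}+\tau=\tfrac12\,8^{1/\lambda}+\tau.$$
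For $\lambda\le j\le s$, Lemma 2(ii) gives $\kappa_j^{1/j}\le14^{1/\lambda}(1+3\tau)/2$. Also $(10N^2)^{1/s}=1+O(\gamma)$. So there is $\alpha=\frac12+O(\varepsilon)$, with $\alpha\le1$, such that
$$\beta_j\le\alpha^j\nu_j\quad(1\le j\le s),\qquad \dim(P/J)_s\le\alpha^s\nu_s.$$

Take $d=\lceil\alpha n\rceil$. Then
$$\binom{d+j-1}{j}=\nu_j\prod_{i=0}^{j-1}\frac{d+i}{n+i}\ge\alpha^j\nu_j.$$
This gives $\beta_j\le\binom{d+j-1}{j}$ for $j\le s$. For $j>s$, the same inequality follows from (F3) and $\beta_j\le\dim(P/J)_j$. Theorem 1(a) now applies.

**Part (b).** Let $j=\lfloor\log N\rfloor-5$, so that $j\ge\frac12\log N$. Suppose that $\beta_i\le L\binom{d+i}{i}$ for all $1\le i\le j$. By Theorem 1(b), it suffices to deduce the stated lower bound on $d$. With $\alpha=(d+j)/n$, our assumption gives $\kappa_i\le L\alpha^i$.

The space $R_j$ is spanned by products of generators. Each product either contains a generator of degree greater than $2j/3$, or splits into two factors with degrees in $[j/3,2j/3]$. Since $\nu_i\nu_{j-i}\le\binom ji\nu_j$, we obtain
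$$\frac1N\le\mu_j\le\sum_{2j/3<i\le j}\binom ji\kappa_i\mu_{j-i}+\sum_{j/3\le i\le2j/3}\binom ji\mu_i\mu_{j-i}.$$

For $i\ge j/3$ we have $\tau^i\le4^{-j}\le1/N$, and hence $\kappa_i\le\mu_i\le3/N$. In the first sum, it follows that $\kappa_i\mu_{j-i}\le L\alpha^i\tau^{j-i}+6/N^2$. In the second, $\mu_i\mu_{j-i}\le9/N^2$. Therefore
$$\frac1N\le L(\alpha+\tau)^j+\frac{9\cdot2^j}{N^2}\le L(\alpha+\tau)^j+\frac1{2N}.$$

As $2N\le2^{j+7}$, we conclude that $\alpha+\tau\ge\frac12(128L)^{-1/j}$. Since $j/n\le\gamma^3$, this gives $d/n\ge\frac12L^{-2/\log N}-O(\varepsilon)$. ∎

### B.5 Proof of Theorem 3(a) and (b)

Index the coordinates by $\mathbb Z_k$, let $\omega$ be a primitive $k$-th root of unity, and put $z_a=\sum_ix_i\omega^{ai}$. For a multiset $A$ in $\mathbb Z_k$, write $z^A=\prod_{a\in A}z_a$. Juxtaposition denotes the union of multisets.

Over $\mathbb C$, the invariants of $\mathbb Z_k$ have the basis $z^A$, where $A$ has sum zero. The space $Q$ has as a basis those $z^A$ for which $A$ is an *atom*, meaning a minimal nonempty zero-sum multiset. The invariants of $D_{2k}$ are spanned by $[A]=z^A+z^{-A}$, where $A$ has sum zero.

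The *profile* of $A$ is obtained by replacing each entry $a$ by the one of $\pm a$ that lies in $\{0,\dots,\lfloor k/2\rfloor\}$. For both groups, $R$ and $Q$ are graded by profiles. Let $r=\gcd(2,k)$.

**Step 1: Each profile contributes at most $2r$ dimensions to $Q$ for $\mathbb Z_k$, and at most $r$ for $D_{2k}$.**

Fix a zero-sum $A=(a_1,\dots,a_j)$. Every multiset with the same profile has the form $A^I$, obtained by negating the entries in a set $I$ of positions. It has sum zero exactly when $\sigma_I=\sum_{i\in I}a_i$ satisfies $2\sigma_I=0$. This leaves at most $r$ values for $\sigma_I$.

Suppose that two such sets have $\sigma_I=\sigma_{I'}$. Then the entries of $A^I$ in the positions $I\triangle I'$ sum to zero. So $A^I=BB'$ and $A^{I'}=(-B)B'$, where $B$ and $B'$ have sum zero. If either is empty, then $A^{I'}=\pm A^I$. Otherwise neither $A^I$ nor $A^{I'}$ is an atom, and
$$[A^I]+[A^{I'}]=[B][B']\in R_+^2.$$
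Each value of $\sigma_I$ thus accounts for at most two atoms in the cyclic case, and for at most one dimension in the dihedral case.

**Step 2: The lift.** Let $c=(c_a)_{0<a<k/2}$ be complex numbers of modulus one. Define a real linear map $M_cx=(y_0,\dots,y_{\lfloor k/2\rfloor})$ by
$$y_a=c_az_a+\bar c_az_{-a}\quad(0<a<k/2),\qquad y_a=z_a\quad(2a=0).$$
For a profile $U$, the corresponding power sum of the rows $M_c(gx)$ is
$$\sum_g\prod_{a\in U}y_a(gx)=\sum_{A\text{ of profile }U}n_A\,\chi_A(c)\sum_gz^A(gx).$$
Here the $n_A$ are positive integers, and the $\chi_A$ are distinct characters of the torus of phases. Distinct characters are linearly independent. As $c$ varies, these power sums therefore span all invariants of profile $U$.

Put $L=2r$ for $\mathbb Z_k$ and $L=r$ for $D_{2k}$. By Step 1, some $L$ choices of $c$ give power sums that span the profile $U$ part of $Q$. This property is the nonvanishing of a minor, which is a trigonometric polynomial in the phases. Hence almost every choice $c^1,\dots,c^L$ works for all the finitely many profiles occurring in $Q$.

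Take the rows $(l,M_{c^l}(gx))$, for $1\le l\le L$ and $g\in G$. There are $2rk$ of them. By Lagrange interpolation in the first column, the power sums of each block $l$ are symmetric polynomials of the whole matrix. Lemma 1 gives (a). For $D_{2k}$ with $k$ odd we have $L=1$, so the first column can be dropped, which gives (b). ∎

### B.6 Proof of Theorem 3(c)

Fix $0<\delta<1/4$, and let $k=2h+1$ be large in terms of $\delta$. Put $b=\lceil\delta k\rceil$ and $d=h+b+1$. We show that the rows $M(gx)$, $g\in\mathbb Z_k$, form a universal lift for generic $M\in\mathbb R^{d\times k}$. Since $\delta$ is arbitrary, this proves (c).

Say that a complex space $W$ of linear forms *works in degree $j$* if the sums $\sum_g\ell(gx)^j$, $\ell\in W$, span the complexification of $Q_j$. For the row space of $M$, this is a Zariski open condition on $M$, and real matrices are Zariski dense. By Lemma 1, it suffices to find, for each $j$ separately, a space $W$ of dimension at most $d$ that works. In this section, put $s=\lceil(1+\delta)\log k\rceil$.

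**Step 1: Degrees $j\le s$.** We use a set containing a translate of every small set, as studied by Alon et al. (2009). Include each element of $\mathbb Z_k$ in $S$ independently with probability $p=(s^5/k)^{1/s}$. Since $p\to2^{-1/(1+\delta)}<(1+\delta)/2$, we have $|S|\le d$ with probability tending to one.

Every set of size $s$ has at least $k/s^2$ pairwise disjoint translates. The probability that $S$ contains none of them is at most $\exp(-p^sk/s^2)=e^{-s^3}$. There are at most $2^{s^2}$ sets of size $s$. So some $S$ with $|S|\le d$ contains a translate of each.

Every monomial of degree at most $s$ then has a shift involving only the variables $x_i$, $i\in S$. The span of these variables works in all degrees $j\le s$.

**Step 2: Degrees $j>s$.** Write $\ell=\sum_at_az_a$. In $Q_j$, the sum $\sum_g\ell(gx)^j$ is a combination of the atoms $z^A$ of size $j$, and the coefficient of $z^A$ is a fixed positive multiple of $t^A$. So $W$ works unless a nonzero polynomial
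$$F(t)=\sum_{A\text{ an atom of size }j}\lambda_At^A$$
vanishes on $W$.

Choose $W'\subseteq\mathbb C^h$ of dimension $b$ on which any $b$ coordinates are linearly independent; a Vandermonde matrix provides one. Let
$$W=\{t:\ t_0=0,\ \ t_{\pm a}=y_a\pm u_a\ \ (1\le a\le h),\ \ y\in\mathbb C^h,\ u\in W'\}.$$
Suppose that a nonzero $F$ vanishes on $W$.

An atom of size $j\ge3$ contains neither $0$ nor a pair $a,-a$. By Section B.5, the only other atom with the profile of $A$ is $-A$. Setting $u=0$ gives $\lambda_{-A}=-\lambda_A$. Let $\mathcal U$ be the nonempty set of profiles of atoms with $\lambda_A\ne0$. The part of $F$ that is linear in $u$ has the form
$$\sum_{U\in\mathcal U}\ \sum_{a\text{ occurring in }U}\lambda_{U,a}\,u_a\,y^U/y_a,\qquad\text{with all }\lambda_{U,a}\ne0.$$

Call a submultiset of a member of $\mathcal U$ a *face*. For a face $T$, put $B(T)=\{a:Ta\text{ is a face}\}$. If $|T|=j-1$, the coefficient of $y^T$ above is a linear form in $u$ with nonempty support $B(T)$. It vanishes on $W'$, so $|B(T)|>b$. The set $B(T)$ can only shrink as $T$ grows. Hence
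$$|B(T)|>b\quad\text{for every face }T\text{ with }|T|<j.\tag{3}$$

Let $\Sigma(T)\subseteq\mathbb Z_k$ be the set of subset sums of $T$, including $0$. Negating entries of $T$ translates $\Sigma(T)$. If $Ta$ is a face of size less than $j$, then some signed version $T'a'$ of it is a proper part of an atom. So $\Sigma(T')$ contains $0$ but not $-a'$. It follows that
$$\Sigma(T)+a\ne\Sigma(T)\quad\text{whenever }|T|\le j-2\text{ and }a\in B(T).\tag{4}$$

We will contradict (4) by starting from the empty face and repeatedly appending an element $a\in B(T)$. Each such step replaces $\Sigma=\Sigma(T)$ by $\Sigma\cup(\Sigma+a)$. The growth estimates below follow ideas of Erdős and Heilbronn (1964) and Erdős and Rényi (1965).

**Step 3: Reaching positive density.** For $Y\subseteq\mathbb Z_k$ we have $\sum_a|Y\cap(Y+a)|=|Y|^2$. By (3), some $a\in B(T)$ satisfies
$$|Y\cap(Y+a)|\le|Y|^2/b.\tag{5}$$
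Take $Y=\Sigma$. As long as $1-|\Sigma|/b$ is positive, one step reduces it to at most its square. After at most $\lceil\log b\rceil$ steps, $|\Sigma|\ge b/2$.

**Step 4: Every coset that is met has positive density.** Let $H$ be the subgroup generated by $B(T)$. Its index $q$ is at most $1/\delta$. We claim that every coset of $H$ meeting $\Sigma$ contains at least $3^{-q^2}|\Sigma|$ points of $\Sigma$.

Negating entries of $T$ can translate any chosen point of $\Sigma$ to $0$, so we may assume that the coset is $H$. In each residue class modulo $H$, mark $q$ entries of $T$, or all of them if there are fewer. Any subset of the entries can be altered on marked entries so that it has a multiple of $q$ entries in each class. Its sum then lies in $H$. The alteration changes the sum by one of at most $3^{q^2}$ amounts, which proves the claim.

**Step 5: Filling the cosets.** Let $Z$ be such a coset, and write $Y=Z\cap\Sigma$. Suppose for now that $B(T)$ continues to generate $H$ as $T$ grows.

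The Cayley graph of $H$ with generators $\pm B(T)$ is connected and has degree at least $\delta k$. Its diameter is at most $3/\delta$, because every third vertex of a shortest path has a neighbourhood disjoint from the others. The function $\Delta(a)=|(Y+a)\setminus Y|$ on $H$ is even and subadditive, and its mean is $|Y||Z\setminus Y|/|H|$. Hence some $a\in B(T)$ has
$$\Delta(a)\ge\frac{\delta\,|Y|\,|Z\setminus Y|}{3k}.$$

By Step 4, $O_\delta(1)$ such steps give $|Z\setminus Y|\le b/2$. From then on, (5) applied to $Z\setminus Y$ reduces the ratio $|Z\setminus Y|/b$ to at most its square at each step. After $O(\log\log k)$ further steps, $Z\subseteq\Sigma$.

Appending elements of $H$ does not change which cosets meet $\Sigma$, so we can fill these cosets in turn. If at some point $B(T)$ generates a proper subgroup of $H$, we return to Step 4 with that subgroup. By (3), this happens at most $\log(1/\delta)$ times.

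We thus reach a face $T$ for which $\Sigma(T)$ is invariant under every element of $B(T)$, and
$$|T|\le\log k+O_\delta(\log\log k)\le s-2.$$
This size bound justifies every use of (3), and $T$ contradicts (4). Hence $W$ works in degree $j$. ∎

## References

- N. Alon, B. Bukh and B. Sudakov (2009). Discrete Kakeya-type problems and small bases. *Israel J. Math.* 174.
- R. Balan and E. Tsoukanis (2023). G-invariant representations using coorbits: injectivity properties. arXiv:2310.16365.
- E. Briand (2004). When is the algebra of multisymmetric polynomials generated by the elementary multisymmetric polynomials? *Beiträge Algebra Geom.* 45.
- W. Bruns and J. Herzog (1998). *Cohen–Macaulay Rings*. Cambridge University Press.
- C. Chen, Z. Chen and J. Lu (2022). Representation theorem for multivariable totally symmetric functions. arXiv:2211.15958.
- A. Chirvasitu (2025). Fano schemes of sub-maximal elementary symmetric functions. arXiv:2507.19163.
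- J. Dixmier, P. Erdős and J.-L. Nicolas (1987). Sur le nombre d'invariants fondamentaux des formes binaires. *C. R. Acad. Sci. Paris* 305.
- N. Dym and S. J. Gortler (2022). Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
- P. Erdős and H. Heilbronn (1964). On the addition of residue classes mod p. *Acta Arith.* 9.
- P. Erdős and A. Rényi (1965). Probabilistic methods in group theory. *J. Analyse Math.* 14.
- H. Kadish (2011). Counting generating invariants under semisimple group and torus actions. arXiv:1106.2762.
- P. Karjol, R. Kashyap, A. Gopalan and Prathosh A. P. (2024). A unified framework for discovering discrete symmetries. *AISTATS*. arXiv:2309.02898.
- M. Ledoux (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.
- M. D. Neusel and M. Sezer (2009). The Noether map I. *Forum Math.* 21.
- E. Noether (1916). Der Endlichkeitssatz der Invarianten endlicher Gruppen. *Math. Ann.* 77.
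- V. Ponomarenko (2004). Minimal zero sequences of finite cyclic groups. *Integers* 4, A24.
- G. W. Schwarz (1975). Smooth functions invariant under the action of a compact Lie group. *Topology* 14.
- L. Smith (1995). *Polynomial Invariants of Finite Groups*. A K Peters.
- A. Syed, A. Nambiar and J. W. Siegel (2026). Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
- E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner and M. A. Osborne (2019). On the limitations of representing functions on sets. *ICML*.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola (2017). Deep sets. *NeurIPS*.
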